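# Closedness of convex cones under linear mappings: a barrier in codimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Moors gave two simple conditions that account for the closedness of the image of a closed convex cone $K\subseteq\mathbb R^n$ under almost every linear mapping into $\mathbb R^m$. We determine how small the set of mappings left unaccounted for can be made. For every $K$, a slightly wider condition characterises closedness outside a set of Hausdorff dimension at most $mn-3$. If $3\le m\le n-2$, there is a single cone for which every Borel, or even analytic, condition gives the wrong answer on a set of dimension at least $mn-3$. For cones with facially exposed dual the critical codimension is four, provided $4\le m\le n-2$. For cones whose dual is tangentially exposed to order $j$ it is $j+3$, provided $j+3\le m\le n-2$.

**AMS subject classification:** Primary 52A20; Secondary 90C25, 28A78, 03E15.

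**Keywords:** closed convex cone; linear mapping; Farkas lemma; Hausdorff measure; analytic set.

## 1 Introduction

For a convex cone $K\subseteq\mathbb R^n$ we write $K^+:=\{u:\langle u,x\rangle\ge0\text{ for all }x\in K\}$. A closed convex cone is *proper* if it contains no line and has nonempty interior. We give $L(\mathbb R^n,\mathbb R^m)$ the Hilbert–Schmidt norm and put
$$\mathcal C(K):=\{T\in L(\mathbb R^n,\mathbb R^m):T(K)\text{ is closed}\}.$$
By a *criterion* we mean any set $\mathcal A\subseteq L(\mathbb R^n,\mathbb R^m)$. Its *error set* is the symmetric difference $\mathcal A\,\triangle\,\mathcal C(K)$. A set is *analytic* if it is a projection of a Borel set. So any criterion that asks for finitely many vectors which, together with $T$, satisfy a Borel relation is analytic. The relation may depend on $K$ in any way.

A *gauge* is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. The associated Hausdorff measure is $\mathcal H^h$, or $\mathcal H^d$ when $h(t)=t^d$. A set is *$d$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^d$.

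The set $\mathcal C(K)$ matters in optimization because the Farkas identity
$$(A^{-1}K)^+=A^*(K^+)\tag{1}$$
holds precisely when $A^*\in\mathcal C(K^+)$. Borwein and Moors [2] proved that $\mathcal C(K)$ has dense interior. They used two sufficient conditions: that $K\cap\ker T=\{0\}$, and that $\ker T$ meets the relative interior $\operatorname{ri}K$, in which case $T(K)$ is a subspace. They later showed that the exceptional set is $\sigma$-porous [3], and Dinh and Pham [4] extended this to closed convex sets. See [11] for related results in Hausdorff measure.

Other work aims to decide the exceptional cases. Pataki [10] found a necessary condition for closedness which is also sufficient when $K^+$ is *nice*, that is, when $K+F^\perp$ is closed for all faces $F$ of $K^+$. Roshchina [12] showed that facially exposed cones need not be nice. Liu and Pataki [9] gave exact certificates of *non*-closedness for arbitrary cones.

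We ask how far the approach of [2] can be taken. Consider the condition

> $K\cap\ker T=\{0\}$, or $T(K)$ is the sum of a subspace and at most $r-1$ rays.

For $r=1,2,3$ its error set is $(mn-r)$-rectifiable, as Proposition 1 will show. One might expect more elaborate conditions to continue this progression. Our main result, Theorem 2, shows that for $3\le m\le n-2$ no analytic criterion does so, even by a fraction of a dimension and even if it is designed for one fixed cone. The threshold is exact at the level of gauges. The error set can always be made $\mathcal H^{mn-3}$-null, but whenever $h(t)/t^{mn-3}\to\infty$ as $t\downarrow0$ there is a cone for which it cannot be made $\sigma$-finite for $\mathcal H^h$.

We also determine what facial regularity gains. The *depth* of a face $G$ of a closed convex set $C$ is the least $i$ for which there is a chain $C=G_0\supseteq\dots\supseteq G_i=G$ with each set an exposed face of its predecessor. Faces are taken to be nonempty, and every face has finite depth. For a closed convex cone $H$ and $u\in H^+$ put $H^u:=H\cap u^\perp$. The tangent cone to $H^+$ at $u$ is
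$$\operatorname{Tan}(u;H^+):=\overline{H^++\mathbb Ru}=(H^u)^+ .$$
Following Roshchina and Tunçel [13], we call $H^+$ *tangentially exposed* if
$$\operatorname{Tan}(u;H^+)\cap\operatorname{span}F=\operatorname{Tan}(u;F)\quad\text{for all faces }F\text{ of }H^+\text{ and all }u\in F.\tag{2}$$
Let $\mathcal E_j$ be the class of closed convex cones $K$ such that $H^+$ is tangentially exposed for each face $H$ of $K$ of depth less than $j$. We then say that $K^+$ is tangentially exposed *to order $j$*. Thus $\mathcal E_0$ contains all closed convex cones. By [13, Proposition 5 and Theorem 3], $K^+$ is facially exposed if $K\in\mathcal E_1$, and is nice if $K$ lies in every $\mathcal E_j$. We show that, for $j+3\le m\le n-2$, the critical codimension on $\mathcal E_j$ is exactly $j+3$.

Several ingredients are classical. The representation of convex $F_\sigma$ sets as projections of closed convex sets goes back, as far as we know, to Klee [8]. Proposition 1 adapts the usual argument for singular points of convex sets and monotone operators [1, 14]. Lemma 1 uses congruence conditions at widely separated scales, as in [5], and Liouville-type parameters, as in the study of exceptional projections [6].

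## 2 Two Families of Examples

Fix $j\ge0$, put $q:=j+3$ and write $\mathbb R^q=\mathbb R^3\oplus\mathbb R^j$. Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, let $e_1,\dots,e_j$ be the standard basis of $\mathbb R^j$, and let $c:=e_1+\dots+e_j$. Put $V_i:=\operatorname{span}\{e_1,\dots,e_i\}$ for $0\le i\le j$ and $V_{j+1}:=\mathbb R^q$. With $B(V)$ the closed unit ball of $V$, define
$$C_0:=\{0\},\qquad C_i:=B(V_1)+\dots+B(V_i),\qquad C:=C_{j+1}.$$
In the principal case $j=0$, $C$ is the unit ball of $\mathbb R^3$ and $c=0$.

For $i\ge1$ the body $C_i$ has a ball as a summand. It is therefore *smooth*: within its affine hull it has at most one supporting hyperplane at each point. The face of $C_i$ exposed by a nonzero $u\in V_i$ is the sum of the corresponding faces of the balls. This is a translate of $C_k$, where $k$ is the largest index with $u\perp V_k$. Hence every face of $C$ is a translate of some $C_i$.

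For $p\in\mathbb S$ consider the chain
$$C\supset p+C_j\supset p+e_j+C_{j-1}\supset\dots\supset\{p+c\}.$$
By smoothness, each term is the only proper exposed face of its predecessor that contains $p+c$. So $p+c$ is an extreme point of $C$ of depth exactly $j+1$.

For a set $X$ we write $\widehat X:=\{(r,rx):r\ge0,\ x\in X\}$. Let $\pi:\mathbb R\times\mathbb R^q\times\mathbb R\to\mathbb R\times\mathbb R^q$ delete the last coordinate, and let $e_\infty:=(0,0,1)$.

**Example 1** *Let $N\subseteq\mathbb S$ be a $G_\delta$ set and let $A:=C\setminus(N+c)$. There is a proper cone $K_N\in\mathcal E_j$ in $\mathbb R^{q+2}$ with $e_\infty\in K_N$ and $\pi(K_N)=\widehat A$.*

Only extreme points have been removed from $C$, so $A$ is convex. Write $A=\bigcup_{k\ge1}A_k$ with each $A_k$ compact. The set
$$\{e_\infty\}\cup\{(1/k,a/k,1):k\ge1,\ a\in A_k\}$$
is compact and lies in a hyperplane missing the origin. It therefore generates a closed convex cone $K_0$, and $\pi(K_0)=\widehat A$. Consequently
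$$f(a):=\|a\|^2+\inf\{t:(1,a,t)\in K_0\}$$
is nonnegative, lower semicontinuous and strictly convex, with domain $A$. Put
$$\widetilde C_i:=\sum_{l=1}^iB(V_l\times\mathbb R),\qquad E:=\tfrac12\big(\operatorname{epi}f+\widetilde C_{j+1}\big),\qquad K_N:=\widehat E\cup\mathbb R_+e_\infty .$$
The set $E$ is closed and convex, has interior points, and has the upward vertical ray as its recession cone. So $K_N$ is a proper cone. Since the removed points are extreme, $E$ projects onto $\frac12(A+C)=A$. Thus $\pi(K_N)=\widehat A$.

It remains to show that $K_N\in\mathcal E_j$, which is vacuous for $j=0$. For a face $G$ of $C$ let $K_G:=K_N\cap\pi^{-1}(\widehat G)$, and let $E_G$ be the part of $E$ lying over $G$. Suppose $G$ is a translate of $C_i$ with $i\ge1$. Exposing faces of the balls as above shows that the part of $\widetilde C_{j+1}$ over $G$ is a translate of $\widetilde C_i$. As $G$ is a face, $2E_G$ is a translate of $\operatorname{epi}(f|_G)+\widetilde C_i$. In particular, $E_G$ is smooth.

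Consider the face of $K_G$ exposed by $(s,u,t)\in K_G^+$. If $t>0$, then $(u,t)$ has at most one minimiser on $\operatorname{epi}(f|_G)$ and only one on each ball, so the face is at most a ray. If $t=0$, the face is $\mathbb R_+e_\infty$ or $K_{G'}$ for an exposed face $G'$ of $G$. By induction, a face $H$ of $K_N$ of depth less than $j$ either has dimension at most two, or equals $K_G$ with $\dim G\ge1$ and $G$ of depth less than $j$. Polyhedral cones satisfy (2), so we need only treat the second case.

Identity (2) is immediate if $F=H^+$. It is also immediate if $\dim F\le\dim H^\perp+1$, since then $u\in H^\perp$ or $u\in\operatorname{ri}F$. Every proper face of $H^+$ lies in $H^+\cap x^\perp$ for some nonzero $x\in H$. If $x\notin\mathbb R_+e_\infty$, the smoothness of $E_G$ gives this dimension bound. The smoothness of $G$ gives the same bound for the proper faces of $H^+\cap e_\infty^\perp=\widehat G^+\times\{0\}$.

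This leaves $F=\widehat G^+\times\{0\}$, whose span is $e_\infty^\perp$. At $(u,0)\in F$, identity (2) reads
$$(\widehat A\cap\widehat G^u)^+=(\widehat G^u)^+ .$$
Now $\widehat G^u$ is $\{0\}$ or $\widehat{G'}$ for a face $G'$ of $C$ of depth at most $j$. The removed points are extreme points of depth $j+1$, so $\operatorname{ri}G'\subseteq A$. The identity follows. $\square$

For $w=(w_0,w_1,w_2)$ with $|w_0|<1$, let $\Gamma_w$ be the circle
$$\Gamma_w:=\{p\in\mathbb S:w_1p_1+w_2p_2+p_3=w_0\}.$$
The next example turns closedness into an incidence question about these circles, on a manifold of mappings of codimension $q$. For $x\in\mathbb R^D$ we denote the first three coordinates by $w(x)$.

**Example 2** *Let $q\le m\le n-2$ and $D:=mn-q$. There are a closed axis-parallel cube $I\subseteq\mathbb R^D$ of side $\delta_0\le\frac12$, with $w(I)=[0,\delta_0]^3$, and a bi-Lipschitz embedding $\Phi:I\to L(\mathbb R^n,\mathbb R^m)$ with the following property. For every $G_\delta$ set $N\subseteq\mathbb S$, the cone $K:=K_N\times\mathbb R_+^{n-q-2}$ is proper, belongs to $\mathcal E_j$, and satisfies*
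$$\Phi(x)\in\mathcal C(K)\iff\Gamma_{w(x)}\cap N=\varnothing\qquad(x\in I).\tag{3}$$

Faces, exposed faces, duals and tangent cones of a product are computed factor by factor, so $K\in\mathcal E_j$.

In $\mathbb R\times\mathbb R^3\times\mathbb R^j$ let $d:=(0,(0,0,1),0)$ and $U:=d^\perp$. For $u=(w_0,(w_1,w_2,0),w')\in U$ with $|w_0|<1$, let $S_u$ be the projection onto $U$ along $v:=d+u$. We claim that
$$S_u(\widehat A)\text{ is closed}\iff\Gamma_w\cap N=\varnothing.\tag{4}$$
Every $(r,z,z')\in\widehat C$ has $\|z\|\le r$, so $\widehat C\cap\mathbb Rv=\{0\}$. Hence $S_u(\widehat C)$ is closed [2, Proposition 3], and it is the closure of $S_u(\widehat A)$. Thus $S_u(\widehat A)$ is closed exactly when, for each $p\in N$, the line $(1,p+c)+\mathbb Rv$ meets $\widehat A$.

The only supporting hyperplane of $\widehat C$ at $(1,p+c)$ is $\{r=\langle p,z\rangle\}$. If $p\notin\Gamma_w$, the line does not lie in this hyperplane, so it meets $\operatorname{int}\widehat C\subseteq\widehat A$. If $p\in\Gamma_w$, the line lies in the hyperplane, and all points of $\widehat C$ in the hyperplane satisfy $z=rp$. Since $(w_1,w_2,1)\ne w_0p$, the line then meets $\widehat C$ only at $(1,p+c)$, which is not in $\widehat A$. This proves (4).

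Now put $\kappa:=m-q$ and $\nu:=n-m-2$, and write
$$\mathbb R^n=U\oplus\mathbb Rd\oplus\mathbb Re_\infty\oplus\mathbb R^\kappa\oplus\mathbb R^\nu,\qquad\mathbb R^m=U\oplus\mathbb R^\kappa .$$
Let $g_1,\dots,g_\nu$ be the standard basis of $\mathbb R^\nu$. Consider the mappings $T=JR$, where $J\in GL(m)$, $R$ is the identity on $U\oplus\mathbb R^\kappa$, and
$$Rd=(-u,u'),\qquad Re_\infty=(0,-\lambda),\qquad Rg_i\in(U\cap\operatorname{int}\widehat C)\times\mathbb R^\kappa .$$
Here $u$ is as above, $u'\in\mathbb R^\kappa$ and $\lambda\in(0,\infty)^\kappa$. The cone $R(K)$ contains $\mathbb R_+^\kappa-\mathbb R_+\lambda=\mathbb R^\kappa$, and the $U$-components of the $Rg_i$ lie in $S_u(\widehat A)$. Therefore
$$R(K)=S_u(\widehat A)\times\mathbb R^\kappa .$$

The parameters $u,u',\lambda,Rg_1,\dots,Rg_\nu,J$ range over a nonempty open set, independent of $N$, of dimension
$$m+\kappa+\nu m+m^2=mn-q .$$
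Let $\Phi$ send the parameters to $T$, and choose a small cube $I$ of the stated form in this open set. The mapping $\Phi$ is smooth. The formulas $J=T|_{U\oplus\mathbb R^\kappa}$ and $R=J^{-1}T$ give it a smooth left inverse on an open subset of $L(\mathbb R^n,\mathbb R^m)$. So $\Phi$ is bi-Lipschitz on $I$, and (3) follows from (4). $\square$

## 3 Preliminary Results on Closed Images

In this section $K\subseteq\mathbb R^n$ is any closed convex cone. For $T\in L(\mathbb R^n,\mathbb R^m)$ put
$$P_T:=\overline{T(K)},\qquad\ell_T:=P_T\cap(-P_T),\qquad Y_T:=P_T^+=(T^*)^{-1}(K^+),$$
and $\rho_T:=\dim P_T-\dim\ell_T$. Since $\operatorname{span}Y_T=\ell_T^\perp$, we have $\rho_T\le\dim Y_T$. We drop the subscript when $T$ is fixed.

**Proposition 1** *For $1\le r\le m$ the set*
$$\Sigma_r:=\{T:K\cap\ker T\ne\{0\}\text{ and }\dim Y_T\ge r\}$$
*is $(mn-r)$-rectifiable.*

**Proof:** To each $T\in\Sigma_r$ assign a tuple $(x,y_1,\dots,y_r)$ of unit vectors, with $x\in K\cap\ker T$ and with $y_1,\dots,y_r\in Y_T$ linearly independent. If $T'$ has the tuple $(x',y_1',\dots,y_r')$ and $\Delta:=T'-T$, then
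$$\langle y_i,\Delta x'\rangle=-\langle y_i,Tx'\rangle\le0\le\langle y_i',T'x\rangle=\langle y_i',\Delta x\rangle .$$
Fix one assigned tuple $(\bar x,\bar y_1,\dots,\bar y_r)$. If the tuples of $T$ and $T'$ are both within $\eta$ of it, these inequalities give $|\langle\bar y_i,\Delta\bar x\rangle|\le2\eta\|\Delta\|$ for all $i$.

The functionals $\Delta\mapsto\langle\bar y_i,\Delta\bar x\rangle$ are independent, so their common kernel $Z$ has dimension $mn-r$. For small $\eta$, depending only on the fixed tuple, we get $\operatorname{dist}(\Delta,Z)\le\frac12\|\Delta\|$. Hence the orthogonal projection onto $Z$ has a Lipschitz inverse on the set of those $T$ whose tuples are within $\eta$ of the fixed one. Countably many such neighbourhoods cover all the assigned tuples. $\square$

**Proposition 2** *If $K\in\mathcal E_j$ and $\ell\subseteq T(K)$, then $\operatorname{ri}G\subseteq T(K)$ for every face $G$ of $P$ of depth at most $j$.*

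**Proof:** We show by induction on $i\le j$ that each face $G$ of $P$ of depth at most $i$ equals $\overline{T(H)}$ for some face $H$ of $K$ of depth at most $i$ with $\ell\subseteq T(H)$. This suffices, because a convex set contains the relative interior of its closure. For $i=0$ take $H=K$.

Let $G,H$ be such a pair with $i<j$. Let $y\in G^+=(T^*)^{-1}(H^+)$ and $u:=T^*y$. Then $\ell\subseteq T(H)\cap y^\perp=T(H^u)\subseteq G^y$. By the bipolar theorem it is enough to show that every $z\in T(H^u)^+$ is nonnegative on $G^y$.

Choose $y_0\in\operatorname{ri}G^+$, and let $F$ be the face of $H^+$ with $T^*y_0\in\operatorname{ri}F$. Then $T^*(G^+)\subseteq F$. Since $z\in\ell^\perp=\operatorname{span}G^+$, identity (2) gives
$$T^*z\in(H^u)^+\cap\operatorname{span}F=\overline{F+\mathbb Ru}.$$
As $T^*y_0\in\operatorname{ri}(F+\mathbb Ru)$, we have $T^*(z+\varepsilon y_0)\in F+\mathbb Ru$ for each $\varepsilon>0$. Thus $z+\varepsilon y_0\in G^++\mathbb Ry$ is nonnegative on $G^y$. Let $\varepsilon\downarrow0$. $\square$

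An *edge* of a closed convex cone is a face whose dimension exceeds that of the lineality space by one. The cone is the sum of its lineality space and its edges. An edge of $P$ is *accessible* if it is the last term of a chain $P=G_0\supset\dots\supset G_{\rho-1}$ in which each set is a facet (a face of codimension one) of its predecessor.

Let $\mathcal B_j(K)$ be the set of $T$ satisfying at least one of the following:

* **(a)** $K\cap\ker T=\{0\}$;
* **(b)** $\rho_T\le j+2$, and $T(K)$ contains $\ell_T$ and every accessible edge of $P_T$.

For $j=0$, condition (b) says exactly that $T(K)$ is the sum of a subspace and at most two rays.

**Proposition 3** *If $K\in\mathcal E_j$, or if $j=1$ and $K^+$ is facially exposed, then $\mathcal B_j(K)\subseteq\mathcal C(K)$.*

**Proof:** Case (a) is [2, Proposition 3]. Assume (b), and let $G$ be an edge of $P$ that is not accessible. We must show that $G\subseteq T(K)$. In any chain of successive proper exposed faces from $P$ to $G$, some step lowers the dimension by at least two. So $G$ has depth at most $\rho-2\le j$. If $K\in\mathcal E_j$, Proposition 2 gives $G=\ell\cup\operatorname{ri}G\subseteq T(K)$.

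Suppose instead that $j=1$ and $K^+$ is facially exposed. Then $\rho=3$ and $G$ lies in no facet of $P$. The face $Y\cap G^\perp$ of $Y$ is larger than the lineality space $P^\perp$, so it contains an edge $G'$ of $Y$. Take $y\in G'\setminus P^\perp$. Then $P^y$ is a proper face containing $G$, whence $P^y=G$.

Let $F$ be the face of $K^+$ with $T^*y\in\operatorname{ri}F$, and write $F=K^+\cap x^\perp$ with $x\in K$. Then $Tx\in P^y=G$. If $Tx\in\ell$, then $T^*Y\subseteq F$, so for each $z\in Y$ we have $y-\varepsilon z\in Y$ for some $\varepsilon>0$. This forces $Y=G'$, contrary to $\dim Y-\dim P^\perp=\rho=3$. Hence $G=\ell+\mathbb R_+Tx\subseteq T(K)$. $\square$

**Proposition 4** *The set $\mathcal B_j(K)$ is Borel.*

**Proof:** We use the Arsenin–Kunugui theorem [7, Theorem 18.18]: a Borel subset of $\mathbb R^k\times\mathbb R^l$ whose sections over the points of $\mathbb R^k$ are $\sigma$-compact has a Borel projection to $\mathbb R^k$. Suppose that closed convex cones $G_\tau$ are indexed by a Euclidean parameter and that the relation $z\in G_\tau$ is Borel. The theorem shows that the relations $\dim G_\tau\ge i$, $y\notin G_\tau^+$ and $y\in G_\tau-G_\tau$ are then Borel too.

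The relations $z\in T(K)$ and $z\notin P_T$ are $\sigma$-compact in $(T,z)$, the second because it says that $\langle y,z\rangle<0$ for some $y\in Y_T$. So $\rho_T$ is a Borel function. The inclusion $\ell_T\subseteq T(K)$ is Borel, since it says that the subspaces $\ell_T$ and $T(K)\cap(-T(K))$ have equal dimension. Condition (a) is open.

On the set where $\rho_T=\rho\ge1$, call $(y_1,\dots,y_\rho)$ a *flag* if, with $G_0:=P_T$ and $G_i:=G_{i-1}\cap y_i^\perp$, each $y_i$ is a unit vector in $G_{i-1}^+\cap(G_{i-1}-G_{i-1})$ and $\dim G_i=\dim P_T-i$. This relation is Borel. A closed convex cone has only countably many facets, so each $T$ has only countably many flags. The accessible edges are exactly the cones $\ell_T+\mathbb R_+y_\rho$ arising from flags. One more application of the theorem shows that the existence of a flag with $y_\rho\notin T(K)$ is a Borel condition. $\square$

## 4 The Main Results

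By Example 2, we need a $G_\delta$ set $N$ such that the family of circles missing $N$ remains non-analytic after any small modification. With pairwise disjoint circles one could prescribe $N$ on each circle separately, but such families are much too small. The following proof uses families that are large enough, and arranges that circles from different families never cross on a certain Cantor set of meridians.

**Lemma 1** *Let $I\subseteq\mathbb R^D$ be as in Example 2, and let $h$ be a gauge with $h(t)/t^D\to\infty$ as $t\downarrow0$. There is a $G_\delta$ set $N\subseteq\mathbb S$ such that, for*
$$W:=\{x\in I:\Gamma_{w(x)}\cap N=\varnothing\}$$
*and every analytic $W'\subseteq I$, the set $W\triangle W'$ is not $\sigma$-finite for $\mathcal H^h$.*

**Proof:** (a) *Coordinates.* For $\xi\in[0,1]$ and $|s|<\pi/2$ let
$$\gamma(\xi,s):=(\cos s\cos\xi,\ \cos s\sin\xi,\ \sin s).$$
This mapping is injective, and $\gamma(\xi,s)\in\Gamma_w$ exactly when
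$$\frac{w_0-\sin s}{\cos s}=w_1\cos\xi+w_2\sin\xi .$$
The left side decreases from $+\infty$ to $-\infty$, with derivative $(w_0\sin s-1)/\cos^2s<0$. So $\Gamma_{w(x)}$ meets the meridian $\xi$ at a single latitude $s=\varphi(\xi,x)$. The function $\varphi$ is smooth, and $\partial\varphi/\partial w_0=\cos s/(1-w_0\sin s)>0$. Choose an integer $M\ge1$ such that, on $[0,1]\times I$, we have $\partial\varphi/\partial w_0\ge1/M$ and $\varphi$ is $M$-Lipschitz for the maximum norm.

(b) *Large families of circles.* Put $b:=32M^2$. Choose $\delta_1>\delta_2>\cdots>0$ so that each $\delta_{k-1}/\delta_k$ is an integer multiple of $b$ and
$$h(t)\ge k\,b^{k+1}t^D\qquad(0<t\le\delta_k).\tag{5}$$
Let $(\xi_k,i_k)_{k\ge1}$ enumerate $(\mathbb Q\cap[0,1])\times\mathbb N$. For $\alpha\in\{0,1\}^{\mathbb N}$, let $I_\alpha$ be the set of $x\in I$ such that
$$\varphi(\xi_k,x)\in16M\delta_k\big(\mathbb Z+\tfrac12\alpha(i_k)+[0,\tfrac14]\big)\tag{6}$$
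for all $k\ge1$. The set $\{(\alpha,x):x\in I_\alpha\}$ is compact. We claim that no $I_\alpha$ is $\sigma$-finite for $\mathcal H^h$.

Fix $\alpha$. Starting from $I$, we retain closed cubes as follows. Divide each retained cube of side $\delta_{k-1}$ into cubes of side $\delta_k$, and group these into rows of $b$ consecutive cubes in the $w_0$-direction. From one centre in a row to the next, $\varphi(\xi_k,\cdot)$ increases by an amount between $\delta_k/M$ and $M\delta_k$. The total increase along the row exceeds the period $16M\delta_k$. So at some centre the value is within $M\delta_k$ of the midpoint of one of the intervals in (6). These intervals have length $4M\delta_k$, so (6) holds throughout that cube. Retain one such cube from each row.

Choose a nested sequence of retained cubes, uniformly at random at each step, and let $\mu$ be the distribution of its limit point. Then $\mu(I_\alpha)=1$, and each retained cube of side $\delta_k$ is chosen with probability $b^k(\delta_k/\delta_0)^D$. A closed set $X$ of diameter $t\in[\delta_{k+1},\delta_k)$, where $k\ge1$, meets at most $(3t/\delta_{k+1})^D$ grid cubes of side $\delta_{k+1}$. By (5),
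$$\mu(X)\le b^{k+1}(3t/\delta_0)^D\le(3/\delta_0)^D\,h(t)/k .$$
It follows that $\mu$ vanishes on points and on every set of finite $\mathcal H^h$ measure. This proves the claim.

(c) *Separating meridians.* The set
$$\bigcap_{i\in\mathbb N}\ \bigcup_{k:\,i_k=i}\{\xi\in[0,1]:|\xi-\xi_k|<\delta_k\}$$
is a dense $G_\delta$ subset of $[0,1]$, so it contains a Cantor set $\Xi$. Let $\xi\in\Xi$, $x\in I_\alpha$ and $x'\in I_{\alpha'}$, where $\alpha(i)\ne\alpha'(i)$. Choose $k$ with $i_k=i$ and $|\xi-\xi_k|<\delta_k$. By (6), the values $\varphi(\xi_k,x)$ and $\varphi(\xi_k,x')$ are at least $4M\delta_k$ apart. Hence
$$|\varphi(\xi,x)-\varphi(\xi,x')|\ge4M\delta_k-2M\delta_k>0.\tag{7}$$

(d) *The set $N$.* Consider the compact set
$$Z:=\{\gamma(\xi,\varphi(\xi,x)):\xi\in\Xi,\ \alpha\in\{0,1\}^{\mathbb N},\ x\in I_\alpha\}.$$
By (7), each point of $Z$ determines its pair $(\alpha,\xi)$. The resulting mapping $\theta:Z\to\{0,1\}^{\mathbb N}\times\Xi$ has compact graph, so it is continuous.

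There is a $G_\delta$ set $O\subseteq\{0,1\}^{\mathbb N}\times\Xi$ whose projection $O_1$ to the first factor is not Borel. By Souslin's theorem, the complement of $O_1$ is not analytic (see [7, §14] for both facts). Put $N:=\theta^{-1}(O)$, a $G_\delta$ subset of $\mathbb S$.

Let $x\in I_\alpha$. The circle $\Gamma_{w(x)}$ meets each meridian $\xi\in\Xi$ exactly once, so $\theta(\Gamma_{w(x)}\cap Z)=\{\alpha\}\times\Xi$. Thus $x\in W$ if and only if $\alpha\notin O_1$.

Suppose that $W'$ is analytic and that $W\triangle W'$ is $\sigma$-finite for $\mathcal H^h$. By Borel regularity, $W\triangle W'$ lies in a $\sigma$-finite Borel set $X$. Then $W\setminus X=W'\setminus X$ is analytic. By (b), no $I_\alpha$ is contained in $X$. Therefore
$$\{0,1\}^{\mathbb N}\setminus O_1=\{\alpha:\text{there is }x\in I_\alpha\text{ with }x\in W\setminus X\}.$$
The right side is analytic, which is a contradiction. $\square$

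We can now give the upper and lower bounds.

**Theorem 1** *Let $j\ge0$ and let $K\subseteq\mathbb R^n$ be a closed convex cone. Suppose that $K\in\mathcal E_j$ (no restriction if $j=0$), or that $j=1$ and $K^+$ is facially exposed. Then $\mathcal B_j(K)$ is a Borel subset of $\mathcal C(K)$. Its error set is empty if $m\le j+2$, and is $(mn-j-3)$-rectifiable otherwise. In the latter case there is also a Borel subset of $\mathcal C(K)$ whose error set is $\mathcal H^{mn-j-3}$-null.*

**Proof:** The first assertion follows from Propositions 3 and 4. If $T\in\mathcal C(K)\setminus\mathcal B_j(K)$, then $K\cap\ker T\ne\{0\}$ and $\dim Y_T\ge\rho_T\ge j+3$. This is impossible if $m\le j+2$. Otherwise $T\in\Sigma_{j+3}$, and Proposition 1 applies.

For the last assertion, enclose $\Sigma_{j+3}$ in a Borel set $X$ of $\sigma$-finite $\mathcal H^{mn-j-3}$ measure. The complement of $\mathcal C(K)$ is the projection of the Borel set $\{(T,z):z\in P_T\setminus T(K)\}$. Analytic sets are measurable for every $\sigma$-finite Borel measure [7, Theorem 21.10]. So $\mathcal C(K)\cap X$ is the union of a Borel set and a null set, and we add that Borel set to $\mathcal B_j(K)$. $\square$

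**Theorem 2** *Let $j\ge0$ and $j+3\le m\le n-2$. Let $h$ be a gauge with $h(t)/t^{mn-j-3}\to\infty$ as $t\downarrow0$. Then there is a proper cone $K\in\mathcal E_j$ in $\mathbb R^n$ such that no analytic criterion has an error set that is $\sigma$-finite for $\mathcal H^h$.*

*In particular, there is a proper cone $K\in\mathcal E_j$ in $\mathbb R^n$ with*
$$\min_{\mathcal A\text{ analytic}}\dim_H\big(\mathcal A\,\triangle\,\mathcal C(K)\big)=mn-j-3,$$
*and the minimum is attained by $\mathcal B_j(K)$.*

**Proof:** Take $D$, $I$ and $\Phi$ from Example 2, and let $\Lambda$ be a Lipschitz constant for $\Phi^{-1}$ on $\Phi(I)$. Apply Lemma 1 to the gauge $h_1(t):=h(t/\Lambda)$ to obtain $N$, and let $K$ be the corresponding cone of Example 2. By (3), $\Phi^{-1}(\mathcal C(K))=W$.

If $\mathcal A$ is analytic, then so is $W':=\Phi^{-1}(\mathcal A)$. If $\mathcal A\,\triangle\,\mathcal C(K)$ were $\sigma$-finite for $\mathcal H^h$, its preimage $W\triangle W'$ would be $\sigma$-finite for $\mathcal H^{h_1}$, contrary to Lemma 1.

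For the second statement take $h(t)=t^D\log(1/t)$ for small $t$. Sets of dimension less than $D$ are $\mathcal H^h$-null, so the error set of every analytic criterion has dimension at least $D$. By Theorem 1, $\mathcal B_j(K)$ attains this value. $\square$

**Remark 1** Theorem 1 explains the restriction $m\ge j+3$. The restriction $m\le n-2$ arises because closedness is a Borel condition among the mappings with $\dim\ker T\le1$.

To see this, suppose that $\ker T=\mathbb Rx$ with $0\ne x\in\operatorname{ri}F$ for a face $F$ of $K$. By [2, Proposition 1], $T(K)$ is closed exactly when $K+\mathbb Rx=K+\operatorname{span}F$ is closed. This cone has lineality space $\operatorname{span}F$, so if it is closed then its dual $F':=K^+\cap F^\perp$ spans $F^\perp$. The nearest point mapping onto $K$ then sends the nonempty open set $\operatorname{ri}F-\operatorname{ri}F'$ into $\operatorname{ri}F$. Hence only countably many faces have this property, and for each of them the condition that $\ker T$ meets $\operatorname{ri}F\setminus\{0\}$ is Borel.

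We end with the consequence for the Farkas identity. Let $\mathcal F(K)$ be the set of $A\in L(\mathbb R^m,\mathbb R^n)$ satisfying (1).

**Corollary 1** *Let $3\le m\le n-2$. For every closed convex cone $K\subseteq\mathbb R^n$, the set $\mathcal F(K)$ agrees with a Borel set outside a set of dimension at most $mn-3$. For some proper cone $K$, it agrees with no analytic set outside a set of smaller dimension. If $4\le m\le n-2$, both statements hold within the class of facially exposed cones, with $mn-4$ in place of $mn-3$.*

**Proof:** Transposition is an isometry carrying $\mathcal F(K)$ onto $\mathcal C(K^+)$. Apply Theorem 1 to $K^+$, with $j=0$ or $j=1$. For the lower bounds take $K$ to be the dual of the cone in Theorem 2. It is proper, and for $j=1$ it is tangentially exposed and hence facially exposed [13, Proposition 5]. $\square$
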